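\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newcommand{\R}{\mathbb{R}}
\newcommand{\D}{\mathcal{D}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Loss}{\mathcal{L}}
\newcommand{\dt}{\widetilde{d}}
\newcommand{\norm}[1]{\lVert #1\rVert}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\title{Why Do Max-Margin Input Gradients Leak Features?\\A Short Proof}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Shah, Jain and Netrapalli~\cite{shah} proved that a max-margin, infinitely wide ReLU network exhibits \emph{feature leakage} on a simplified \texttt{BlockMNIST} dataset: its input gradient is equally large on all blocks that could hold the signal, whichever block does hold it. We revisit this theorem in two steps:
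\begin{enumerate}
\item We give a short, self-contained proof. A bound on partial sums of data points reduces every neuron to the sizes of its outer weight, inner weight and bias. Neither the optimal weights nor the optimal margin need to be computed. The proof covers noise levels $\eta<1/(2d)$, which include the original range $\eta<1/(10d)$.
\item From the equality cases of the same proof, we deduce that the max-margin classifier is unique. Margin maximization therefore forces feature leakage on this dataset.
\end{enumerate}
\end{abstract}

\section{Introduction}\label{sec:intro}

Input gradients are a basic tool for explaining individual predictions of a neural network~\cite{simonyan}. Their use presumes that the coordinates with large gradient are the ones that matter for the instance at hand. Shah, Jain and Netrapalli~\cite{shah} showed that this can fail when the informative part of the input moves from one instance to the next. Their main theorem establishes the failure for a max-margin network with one hidden layer.

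\textbf{Where is the difficulty?} The classifier in that theorem has two neurons, and its gradient is immediate. The work lies in showing that no network has a larger margin. For this, \cite{shah} invokes an optimality criterion of Chizat and Bach~\cite{chizat} and then solves a nonconvex problem over a single neuron. The solution projects the weights onto the signal directions and splits into cases by the sign of the bias. In the main case it removes negative weights by a perturbation estimate, equalizes the weights by pairwise averaging, and solves the remaining constrained problem explicitly.

\textbf{A shorter route.} We replace these steps with one property of the lowest-margin examples $v_1,\dots,v_k$ used in that proof:
\begin{center}
\fbox{\emph{No partial sum of $v_1,\dots,v_k$ is longer than their full sum.}}
\end{center}
By Cauchy--Schwarz, the total response $\sum_j\max(0,\ip{r}{v_j})$ of a weight vector $r$ of given length is then largest when $r$ points along the full sum. A scalar inequality for the ReLU, valid for biases of either sign, bounds the contribution of any neuron in terms of this response. The two-neuron network meets the bound exactly. So it suffices to \emph{choose} the best sizes for its weights and bias, without finding out what they are.

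\textbf{Paper organization}: Section~\ref{sec:related} credits the ideas we build on. Section~\ref{sec:main} gives the setting and the results, and Section~\ref{sec:conc} comments on their scope. Appendix~\ref{app:main} is the complete proof of the theorem. Appendix~\ref{app:unique} proves uniqueness and is not needed for the theorem.

\section{Related work}\label{sec:related}

\textbf{Feature leakage}. The theorem is due to Shah et al.~\cite{shah}, and theirs is the only earlier proof we know. We keep three of its ingredients: the two-neuron form of the classifier, the auxiliary function $\psi$, and the test points $\pm v_j$. (Their definition of these points has $u^*$ in the signal block. We use $(1-\eta)u^*$, as their subsequent calculation does.) What is new here is the argument that bounds an arbitrary neuron.

\textbf{Certifying a maximum margin}. Bounding the minimum margin by an average over test points, and that average by the best single neuron, is weak duality. It underlies the criterion of Chizat and Bach~\cite{chizat} and the certificate pairs of Morwani et al.~\cite{emergence}, who also use equality cases to describe all maximizers, as we do in Appendix~\ref{app:unique}. The link between sums of ReLUs and subset sums of the data is also standard; see the zonotope analysis of Wang and Pilanci~\cite{wang}. Each of these ideas takes a line or two here, and we prove what we use.

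\textbf{Max-margin networks that depend on one direction}. Lyu et al.~\cite{lyu} show that max-margin leaky ReLU networks \emph{without biases} are linear on symmetric, linearly separable data. Their argument pairs each neuron with its opposite, which yields a linear function. With biases such a pair is nonlinear, and our partial-sum bound handles that nonlinearity. Morwani et al.~\cite{simplicity} obtain a two-neuron solution with biases when the coordinates are independent given the label and one of them separates the classes with margin at least $1$. The dataset below does not satisfy these assumptions in general.

\section{Feature leakage in max-margin classifiers}\label{sec:main}

We work in the setting of~\cite[Section~6]{shah}.

\textbf{Dataset}: An input consists of $d=2k$ blocks, each in $\R^{\dt}$. Fix a unit vector $u^*\in\R^{\dt}$ and a noise level $\eta\ge0$. Let $u_j\in\R^{\dt d}$ have $u^*$ in block $j$ and zeros elsewhere. The distribution $\D$ draws $y\in\{\pm1\}$ and $j\in[k]$ uniformly and sets
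\begin{equation}\label{eq:data}
x=y\,u_j+\eta\,g,
\end{equation}
where each block of $g$ is uniform in the unit ball of $\R^{\dt}$. Block $j$ is the \emph{signal} block of this instance. Blocks $1,\dots,k$ are \emph{task-relevant}, and the others are \emph{noise} blocks.

\textbf{Model}: Let $\phi(t)=\max(0,t)$. A \emph{neuron} is a triple $(w,r,b)\in\R\times\R^{\dt d}\times\R$ with $w^2+\norm{r}^2+b^2=1$. An infinite-width network is a probability measure $\nu$ on neurons, with logit and loss
\[
f(\nu,x)=\E_{(w,r,b)\sim\nu}\big[w\,\phi(\ip{r}{x}+b)\big],
\qquad
\Loss(\nu,(x,y))=\log\big(1+\exp(-yf(\nu,x))\big).
\]
Its \emph{margin} is the minimum of $yf(\nu,x)$ over the support of $\D$. A \emph{max-margin classifier} is a network whose margin is as large as possible. Gradients are computed by the chain rule, with $\phi'(0)$ set to any fixed number in $[0,1]$. Some such convention is needed because data points can lie on a kink, and our results hold for every choice.

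\textbf{Theoretical analysis}: The following is Theorem~1 of~\cite{shah}, where it is stated for $\eta<1/(10d)$.

\begin{theorem}\label{thm:main}
Let $0\le\eta<1/(2d)$. There is a max-margin classifier $\nu^*$ such that, at every $(x,y)$ in the support of $\D$, the blocks of the input gradient satisfy
\begin{enumerate}
\item[(i)] $\norm{(\nabla_x\Loss(\nu^*,(x,y)))_j}=c$ for all $j\le d/2$, where $c>0$ does not depend on $j$;
\item[(ii)] $\norm{(\nabla_x\Loss(\nu^*,(x,y)))_j}=0$ for all $j>d/2$.
\end{enumerate}
\end{theorem}

The gradient thus separates task-relevant blocks from noise blocks, but does not single out the signal block. An existence statement leaves open whether another max-margin classifier does better. There is no other.

\begin{proposition}\label{prop:unique}
For $0\le\eta<1/(2d)$, the max-margin classifier is unique.
\end{proposition}

As in~\cite{shah}, the number $c$ contains the derivative of the loss and so may vary with the instance. Appendix~\ref{app:unique} shows that this is unavoidable when $\eta>0$, and that the gradient of the \emph{logit} is the same vector at almost every instance.

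\section{Discussion and conclusion}\label{sec:conc}

The optimality proof uses three facts about the data. Some unit vector $e$ separates the classes with margin $\mu>0$. The support contains pairs $(v_j,1)$ and $(-v_j,-1)$ for $j\in[k]$. Every partial sum of the $v_j$ has length at most $k\mu$. Any dataset with these properties therefore has a two-neuron max-margin classifier that depends only on $\ip{e}{x}$. All input gradients of such a classifier are parallel to $e$, so they cannot follow a signal that moves between instances.

Like the original theorem, our results describe the maximizer of the margin and do not address whether gradient descent converges to it. The conjecture of~\cite{shah} on adversarially trained networks is also outside the scope of this paper.

\appendix

\section{Proof of Theorem~\ref{thm:main}}\label{app:main}

Let $\psi(t,b)=\phi(b+t)-\phi(b-t)$, which is odd in $t$, and let $h(t,b)=\min(2t,\,t+b)$, which is concave and strictly increasing in $t$. Subadditivity of $\phi$ gives both $\psi(t,b)\le\phi(2t)$ and $\psi(t,b)\le\phi(b+t)\le\phi(t)+|b|$. Hence
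\begin{equation}\label{eq:psi}
\psi(t,b)\le h(\phi(t),|b|),\qquad\text{with equality if } t,b\ge0,
\end{equation}
where the equality reads $b+t-\max(b-t,0)=\min(2t,\,t+b)$.

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Put
\[
z=u_1+\dots+u_k,\qquad e=\frac{z}{\sqrt k},\qquad \mu=\frac{1-\eta k}{\sqrt k}>0,\qquad v_j=u_j-\eta z\quad(j\in[k]).
\]
In~\eqref{eq:data} we have $|\ip{z}{g}|\le k$, so $y\ip{e}{x}\ge\mu$ on the support of $\D$. Taking $g=-yz$ shows that the $2k$ \emph{test points} $(yv_j,y)$ lie in the support.

\medskip
\textbf{Partial sums}: If $S\subseteq[k]$ has $s$ elements, then $\norm{\sum_{j\in S}v_j}^2=s-2\eta s^2+k\eta^2s^2$. On $[0,k]$ this polynomial has derivative at least $1-4\eta k>0$, so it is at most its value $(k\mu)^2$ at $s=k$. Given any $r$, take $S=\{j:\ip{r}{v_j}>0\}$. Cauchy--Schwarz yields
\begin{equation}\label{eq:sum}
\frac1k\sum_{j=1}^k\phi(\ip{r}{v_j})=\frac1k\Big\langle r,\sum_{j\in S}v_j\Big\rangle\le\mu\norm{r}.
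\end{equation}

\textbf{The classifier}: Let $(W,R,B)$ maximize $\frac W2h(\mu R,B)$ over the compact set of unit vectors in $\R^3$ with nonnegative entries, and call the maximum $\gamma$. Any triple with positive entries has positive value, so $\gamma>0$ and hence $W,R>0$. Define
\[
\nu^*=\tfrac12\delta_{(W,\,Re,\,B)}+\tfrac12\delta_{(-W,\,-Re,\,B)}.
\]
By oddness of $\psi$ and the equality case of~\eqref{eq:psi}, every point of the support satisfies
\[
yf(\nu^*,x)=\tfrac W2\,\psi\big(Ry\ip{e}{x},B\big)=\tfrac W2\,h\big(Ry\ip{e}{x},B\big)\ge\tfrac W2\,h(\mu R,B)=\gamma.
\]

\textbf{No network does better}: For a neuron $(w,r,b)$, the average of $yw\,\phi(\ip{r}{x}+b)$ over the test points is
\[
M(w,r,b)=\frac{w}{2k}\sum_{j=1}^k\psi(\ip{r}{v_j},b).
\]
Replacing $(w,r)$ by $(-w,-r)$ does not change $M$, so assume $w\ge0$. Then
\begin{equation}\label{eq:chain}
M(w,r,b)\;\le\;\frac w2\,h\Big(\frac1k\sum_{j=1}^k\phi(\ip{r}{v_j}),\,|b|\Big)\;\le\;\frac w2\,h\big(\mu\norm{r},|b|\big)\;\le\;\gamma.
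\end{equation}
The first step uses~\eqref{eq:psi} and concavity, the second uses~\eqref{eq:sum}, and the third holds because $(w,\norm{r},|b|)$ is a nonnegative unit vector. The margin of any $\nu$ is at most the average of $yf(\nu,x)$ over the test points, which is $\E_\nu[M]\le\gamma$. So $\nu^*$ is a max-margin classifier.

\medskip
\textbf{Gradient magnitude}: The chain rule gives
\begin{equation}\label{eq:grad}
\nabla_x\Loss(\nu^*,(x,y))=\frac{-y}{1+\exp(yf(\nu^*,x))}\cdot\frac{WR}{2}\Big[\phi'\big(B+R\ip{e}{x}\big)+\phi'\big(B-R\ip{e}{x}\big)\Big]\,e.
\end{equation}
One of the two arguments of $\phi'$ is $B+Ry\ip{e}{x}>0$, so the bracket is at least $1$. The gradient is therefore a nonzero multiple of $e$. The first $k$ blocks of $e$ all equal $u^*/\sqrt k$ and the rest vanish, which proves (i) and (ii).
\end{proof}

\section{Uniqueness of the max-margin classifier}\label{app:unique}

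We keep the notation of Appendix~\ref{app:main}.

\begin{proof}[Proof of Proposition~\ref{prop:unique}]
We first identify $(W,R,B)$. A minimum is at most any weighted average, and $0<\mu\le1$. So every nonnegative unit vector $(W,R,B)$ satisfies
\[
h(\mu R,B)\le\frac{(1-\mu^2)\,2\mu R+2\mu^2(\mu R+B)}{1+\mu^2}
=\frac{2\mu(R+\mu B)}{1+\mu^2}
\le\frac{2\mu\sqrt{R^2+B^2}}{\sqrt{1+\mu^2}}.
\]
Since $W\sqrt{R^2+B^2}\le\frac12$, we get $\frac W2h(\mu R,B)\le\mu/(2\sqrt{1+\mu^2})$, with equality exactly when $B=\mu R$ and $W^2=\frac12$. The maximizing triple is thus unique:
\[
W=\frac1{\sqrt2},\qquad R=\frac1{\sqrt{2(1+\mu^2)}},\qquad B=\mu R,\qquad\text{and}\qquad\gamma=WB.
\]
This recovers the classifier given in~\cite{shah}.

Now let $\nu$ have margin $\gamma$. Then $\E_\nu[M]\ge\gamma$, so $M=\gamma$ for $\nu$-almost every neuron. Consider such a neuron with $w\ge0$. All three steps of~\eqref{eq:chain} are equalities. The third forces $(w,\norm{r},|b|)=(W,R,B)$. The second forces equality in~\eqref{eq:sum}, because $h$ is strictly increasing in its first argument. Proper partial sums are strictly shorter than $\sum_jv_j=k\mu e$, so $S=[k]$, and equality in Cauchy--Schwarz gives $r=Re$. Thus $\ip{r}{v_j}=\mu R=B$ for all $j$, and $M=\frac W2\psi(B,b)$. As $\psi(B,-B)=0$, we must have $b=B$.

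By the symmetry of $M$, the only such neuron with $w<0$ is $(-W,-Re,B)$. Hence $\nu=p\,\delta_{(W,Re,B)}+(1-p)\,\delta_{(-W,-Re,B)}$ for some $p\in[0,1]$. At the test points $(v_1,1)$ and $(-v_1,-1)$, the values of $yf(\nu,x)$ are $2p\gamma$ and $2(1-p)\gamma$. Both are at least $\gamma$, so $p=\frac12$ and $\nu=\nu^*$.
\end{proof}

\textbf{How does $c$ depend on the instance?} Substitute $B=\mu R$ in~\eqref{eq:grad}. If $\eta=0$, then $y\ip{e}{x}=\mu$ at every instance, so both $c$ and the logit gradient are constant. If $\eta>0$, then $y\ip{e}{x}$ has a density and almost surely exceeds $\mu$. At such instances $f(\nu^*,\cdot)$ is differentiable with the fixed gradient $\frac{WR}{2}e$, and
\[
c=\frac{WR}{2\sqrt k}\,\Big(1+\exp\Big(\tfrac{WR}{2}\big(y\ip{e}{x}+\mu\big)\Big)\Big)^{-1}.
\]
This is not constant. By Proposition~\ref{prop:unique}, no max-margin classifier makes $c$ independent of the instance when $\eta>0$.

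\end{document}
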